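# A Short Proof of the Approximation Bound for Wang's Randomized Greedy *k*-median Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**--Wang gave a randomized greedy algorithm for the metric *k*-median problem with balance parameter α, and stated that its expected approximation ratio is $3+O((\beta-1)\ln(\ln(k)/\alpha))$. Here β is the ratio of the largest to the smallest client–facility distance, and all these distances are positive. This paper derives the bound from the folklore fact that every feasible solution has ratio at most β. The proof gives $1+11(\beta-1)\ln(\ln(k)/\alpha)$ on every run for $k\ge3$, and Wang's explicit bound for $k\ge2$. For $k\ge2$, $\alpha\le1/2$ and integer $\beta\ge4$, an example shows that the expected ratio can reach $\beta/7$.

**Keywords:** *k*-median; greedy algorithm; approximation ratio; aspect ratio.

## I. INTRODUCTION

An instance $I$ of the *k*-median problem has a set $F$ of $m$ facilities, a set $C$ of $n$ clients, and a metric $d$. Following Wang [1], we take every client–facility distance to be a positive integer. A nonempty set $R\subseteq F$ has cost
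$$\mathrm{cost}(R)=\sum_{c\in C}\min_{f\in R}d(c,f),$$
and $OPT(I)$ is the least cost of such a set with $|R|\le k$. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest client–facility distances, and put $\beta=d_{\max}/d_{\min}$.

Constant ratios for this problem were obtained by LP rounding [2], the primal-dual method [3] and local search [4]. The ratio was later lowered to $2+\varepsilon$ [5], and a recent preprint announces $1+2/e+\varepsilon$ [6]. Two other works are closer to the algorithm considered here. Meyerson, O'Callaghan and Plotkin [7] use uniform sampling when all optimal clusters are large. Chrobak, Kenyon and Young [8] analyze the reverse greedy algorithm, which repeatedly closes the facility whose removal costs least.

Wang's algorithm samples clients, opens their nearest facilities, and then repeatedly closes the facility with the fewest clients. The main result of [1], its Theorem 7, bounds the cost $A(I)$ of the output by
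$$E(A(I))\le\bigl(3+O((\beta-1)\ln(\ln(k)/\alpha))\bigr)\,OPT(I).\tag{1}$$
The argument there combines a Chernoff bound, a 3-approximation property of the sample, and a harmonic sum over the deletions.

This paper shows that none of these steps is needed. Each client pays between $d_{\min}$ and $d_{\max}$ in any solution, so any solution has ratio at most β, and this already implies (1). The observation about β is folklore, and I claim no credit for it. Pan and Zhu [9] studied guarantees in terms of the same parameter. The contribution here is to notice that the observation contains Wang's theorem, and to show that for $k\ge2$ and $\alpha\le1/2$ it is tight for the algorithm up to a constant factor. I know of no earlier proof of (1) other than the one in [1].

The whole proof of the main result is the proof of Theorem 3 in Section III. It uses no other statement in this paper. Section II covers the sampling claims of [1] for completeness, and Section IV gives the examples.

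## II. THE CANDIDATE FACILITY SET

Let $0<\alpha\le1$. Call an instance *α-balanced* if some optimal solution $f_1^*,\dots,f_k^*$ has clusters $C_1^*,\dots,C_k^*$ of at least $\alpha n/k$ clients each. Draw a sample $S$ of
$$s=\left\lceil(2+\sqrt3)\,\frac k\alpha\ln(2k)\right\rceil$$
clients, independently and uniformly. The *candidates* are obtained by choosing a nearest facility for each sampled client.

**Lemma 1.** Given $k$ sets of at least $\alpha n/k$ clients each, $S$ meets all of them with probability at least $1-1/(8k^2)$.

*Proof.* One set is missed with probability at most $(1-\alpha/k)^s\le e^{-s\alpha/k}\le(2k)^{-3}$. Add this over the $k$ sets. ∎

The next statement is Theorem 3 of [1]. Its proof is Wang's argument, with the conditioning made explicit.

**Theorem 2.** Condition on the event that $S$ meets every $C_i^*$. Then the best set of at most $k$ candidates has expected cost at most $3\,OPT(I)$.

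*Proof.* Fix the cluster in which each draw falls. The first draw $x_i$ in $C_i^*$ is then uniform on $C_i^*$. Its candidate $f_i$ satisfies $d(x_i,f_i)\le d(x_i,f_i^*)$, so the triangle inequality gives
$$d(y,f_i)\le d(y,f_i^*)+2d(x_i,f_i^*)\qquad(y\in C_i^*).$$
Sum over $y$ and $i$, and take expectations using $|C_i^*|\,E(d(x_i,f_i^*))=\sum_{y\in C_i^*}d(y,f_i^*)$. ∎

## III. THE GREEDY ALGORITHM AND ITS RATIO

### A. Algorithm

The *load* of an open facility is the number of clients assigned to it. Ties below are broken arbitrarily.

**Input:** $F$, $C$, $k$, α.

**Output:** a set $R$ of open facilities, and $A(I)=\mathrm{cost}(R)$.

1. Draw the sample $S$, and let $R$ be the set of candidates.
2. Assign every client to a nearest facility in $R$.
3. If $|R|\le k$, stop. Otherwise remove a facility of least load from $R$ and return to step 2.

This is the algorithm of [1], with the convention that it also stops when there are fewer than $k$ candidates. A direct implementation takes $O(sm+s^2n)$ time. The analysis uses only the fact that the output is nonempty.

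### B. Analysis

**Theorem 3 (main theorem).** Let all client–facility distances be positive, and let $0<\alpha\le1$. Every run of the algorithm satisfies
$$A(I)\le\beta\,OPT(I).$$
Consequently, for $k\ge3$,
$$E(A(I))\le\bigl(1+11(\beta-1)\ln(\ln(k)/\alpha)\bigr)\,OPT(I),\tag{2}$$
which implies (1). For $k\ge2$,
$$E(A(I))\le3\left(1+(\beta-1)\left(\ln\frac{(2+\sqrt3)\ln(2k)}{\alpha}-1\right)\right)OPT(I),\tag{3}$$
which is the explicit bound that ends the proof in [1].

*Proof.* Every client pays at most $d_{\max}$ in the output and at least $d_{\min}$ in an optimal solution. Hence
$$A(I)\le n\,d_{\max}=\beta\,n\,d_{\min}\le\bigl(1+(\beta-1)\bigr)\,OPT(I).$$
It remains to check that the coefficient of $\beta-1$ is at least 1 in (2) and in (3). In (2) it is at least $11\ln\ln3>1$. In (3) it is at least $3(\ln5-1)>1$, because $(2+\sqrt3)\ln4>5$. ∎

The proof uses neither balance nor the triangle inequality. Since it applies to every run, it bounds the unconditional expectation as well as the expectation given a successful sample. The argument in [1] passes through Theorem 2, which concerns only the latter.

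The restriction on $k$ in (2) comes from the form of (1). For $k=1$ the logarithm in (1) is undefined. For $k=2$ it vanishes at $\alpha=\ln2$, where Example 5 shows that a literal reading of (1) is false. The bound β holds in these cases too, and (3) covers $k=2$ for every α.

## IV. EXAMPLES

The first example shows that a finer study of the deletions could gain only a constant factor when $\alpha\le1/2$. This range includes the value used in the experiments of [1]. In the example, the algorithm closes remote facilities and keeps a tightly packed group. Hershkowitz and Kehne [10] used the same pattern against reverse greedy for *k*-center.

**Theorem 4.** For every $k\ge2$, $0<\alpha\le1/2$ and integer $\beta\ge4$, there is an α-balanced metric instance with $d_{\max}/d_{\min}=\beta$ and $E(A(I))\ge(\beta/7)\,OPT(I)$.

*Proof.* Take $k$ *inner* groups of $k+1$ clients and $k-1$ *outer* groups of $k$ clients, so that $n=2k^2$. Give each group one facility. Join each client to each facility by an edge of length

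- $1$, if they belong to the same group;
- $2$, if they belong to different inner groups;
- $\beta-1$, if the client is outer and the facility is inner;
- $\beta$, in the remaining cases.

Let $d$ be the shortest-path metric. Any client–facility path other than the direct edge has at least three edges. If the direct edge has length $\beta-1$ or β, such a path also contains an edge of length at least $\beta-1$. So every edge is a shortest path, and $d_{\max}/d_{\min}=\beta$.

A set of $k$ facilities contains $t+1$ inner ones for some $t\ge0$, and omits $t$ outer ones. Its cost is
$$(k+1)(2k-1-t)+k(k-1)+tk(\beta-2)=3k^2-1+t\bigl(k(\beta-3)-1\bigr).$$
This is least at $t=0$, so $OPT(I)=3k^2-1$. Each optimal cluster has at least $k=n/(2k)$ clients, so the instance is α-balanced.

By Lemma 1, the sample meets all inner groups with probability at least $31/32$. Suppose it does, so that all inner facilities are candidates. While they all remain open, each has load at least $k+1$, and each open outer facility has load exactly $k$. The algorithm therefore closes only outer facilities and returns the $k$ inner ones. Their cost is
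$$k(k+1)+k(k-1)(\beta-1)\ge\frac{k^2\beta}{2}\ge\frac\beta6\,OPT(I).$$
Finally, $\frac{31}{32}\cdot\frac16>\frac17$. ∎

**Example 5.** Let $k=2$, $\alpha=\ln2$, and let $\beta\ge4$ be an integer. Take clients $c_1,\dots,c_4$ and facilities $f_1,\dots,f_4$. Set $d(c_i,f_j)$ equal to 1 if $i=j$, to 2 if $\{i,j\}$ is $\{1,2\}$ or $\{3,4\}$, and to β otherwise. As above, these distances extend to a metric. The set $\{f_1,f_3\}$ is optimal, with cost 6 and two equal clusters.

With probability at least $4^{-s}$, the sampled clients are exactly $c_1$ and $c_2$. The output is then $\{f_1,f_2\}$, of cost $2+2\beta$. Since $s$ does not depend on β, the expected ratio tends to infinity with β, although $\ln(\ln(k)/\alpha)=0$. Thus (1) can hold for all $k\ge2$ only if its logarithm is read as bounded below by a positive constant. Under that reading, Theorem 3 proves it for all $k\ge2$.

## V. CONCLUSION

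Wang's approximation bound follows from the inequalities $A(I)\le n\,d_{\max}$ and $OPT(I)\ge n\,d_{\min}$, and so it holds for every feasible solution. For $k\ge2$, $\alpha\le1/2$ and integer $\beta\ge4$, the worst-case expected ratio of the algorithm on α-balanced metric instances lies between $\beta/7$ and β. This paper does not determine its dependence on $k$ when $\alpha>1/2$.
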